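\documentclass[10pt,twocolumn]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\DeclareMathOperator{\nat}{nat}
\DeclareMathOperator{\rct}{rct}
\newcommand{\Os}{O^{*}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\title{Smaller worst-case exponents for exact global EDF and fixed-priority tests of constrained-deadline sporadic tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindström, Geeraerts and Goossens gave an exact schedulability test for $n$ constrained-deadline sporadic tasks on $m$ identical processors in discrete time. It uses a simulation relation to prune an automaton with up to $P^2$ states, where $P=\prod_i(T_i+1)$ and the $T_i$ are the periods, but it does not improve the worst case. We lower the exponent in the same model. Let $T=1+\max_iT_i$ and $\varepsilon>0$. Up to a factor $2^{O(n)}T^{O(m)}$, we decide global EDF schedulability in time $P^{17/9+\varepsilon}$ and global fixed-priority schedulability in time $P^{3/2+\varepsilon}$, using fast matrix multiplication. When $n$ is fixed and the ratio between periods is bounded, an elementary test handles both policies in time $O(PT^m\log T)$. We also exhibit task sets on which the earlier test stores $P^{2-\varepsilon}$ states and all three new tests are polynomially faster.
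\end{abstract}

\section{Introduction}

We study how fast one can decide whether a set of sporadic tasks always meets its deadlines under a global preemptive scheduler. On a multiprocessor no single release pattern is known to be the worst, so an exact test has to account for all of them.

Baker and Cirinei~\cite{BC} did so by searching a finite automaton. Its states hold two numbers per task: the time until the next possible release, and the remaining work. With periods $T_i$ and execution times $C_i$ there are up to $\prod_i(T_i+1)(C_i+1)\le P^2$ states, where $P=\prod_i(T_i+1)$.

Lindström, Geeraerts and Goossens~\cite{LGG} proved that, for every memoryless scheduler, a state is simulated by the states that differ from it only in letting idle tasks release sooner. This yields an exact \emph{antichain} test that is much faster in experiments. As they point out, its worst case remains that of the plain search. Our aim is to improve that worst case for the two policies they single out, earliest deadline first (EDF) and deadline monotonic (DM), and for related ones.

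\paragraph{Related work.}
The antichain test was extended to arbitrary deadlines in~\cite{GGL}, where the problem is also shown PSPACE-complete for general schedulers. It was adapted to uniprocessor mixed-criticality systems in~\cite{PPGG}. Bonifaci and Marchetti-Spaccamela~\cite{BM} reduce the space to a polynomial at the cost of more time. For fixed priorities, Sun and Lipari~\cite{SL} give a preorder on the states of a hybrid automaton, and Burmyakov et al.~\cite{BBT,BBL} give pruning rules that are very effective in practice. To our knowledge, no worst-case bound $P^{c}$ with a constant $c<2$ was known for EDF or for fixed priorities, even on two processors and up to factors $2^{O(n)}(\max_iT_i)^{O(1)}$.

Several of our tools come from elsewhere. Preemption on one processor has been modelled by a stack in program verification~\cite{ABT,KJV}. Summarising what happens above a stack frame is classical~\cite{RHS}, and Valiant~\cite{Val} used matrix products to compute such summaries in parsing. Buffering updates until a matrix product pays off is a standard device in dynamic graph algorithms~\cite{DI}. Checking linear equations bit by bit is a standard automaton construction~\cite{BoC}.

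\paragraph{This research.}
We treat \emph{priority-point} schedulers, a class that contains EDF, FIFO and all fixed-priority policies. Deadlines are constrained and time is discrete. With $n$ tasks, $m$ processors and $T=1+\max_iT_i$, we obtain deterministic exact tests with the following running times, for every $\varepsilon>0$:
\begin{itemize}
\item $2^{O(n)}T^{O(m)}P^{17/9+\varepsilon}$ for every priority-point scheduler (Theorem~\ref{thm:main});
\item $2^{O(n)}T^{O(m)}P^{3/2+\varepsilon}$ for fixed priorities (Theorem~\ref{thm:main});
\item $K^{O(K)}T^mP\log T$ for every priority-point scheduler, where $K$ is the number of jobs that can be released in a window as long as the largest deadline (Theorem~\ref{thm:ratio}).
\end{itemize}
All three rest on one observation. As long as more than $m$ jobs are partly executed, one and the same job is kept waiting, so the others can be analysed without it.

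We also prove that the test of~\cite{LGG} can store $\Omega(P^{2-2m/n})$ states for fixed $n$, under EDF and under DM. The same bound limits every deterministic test that handles all memoryless schedulers as black boxes (Theorem~\ref{thm:lower}). Some knowledge of the scheduler is thus necessary.

Our gains are asymptotic. They concern task sets in which $n$ is large compared with $m$, and periods and execution times are large compared with $n$. We report no experiments.

\paragraph{Paper organization.}
Sections~\ref{sec:problem} and~\ref{sec:automaton} fix the problem and the automaton. Section~\ref{sec:reach} develops two general search techniques. Sections~\ref{sec:summ} and~\ref{sec:ratio} apply them to scheduling. Section~\ref{sec:lower} compares the results with the antichain test, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} proves a lemma of Section~\ref{sec:ratio}.

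\section{Problem definition}\label{sec:problem}

A set $\tau=\{\tau_1,\dots,\tau_n\}$ of independent tasks runs on $m<n$ identical processors. Task $\tau_i$ has integer parameters $1\le C_i\le D_i\le T_i$. It releases jobs at integer times at least $T_i$ apart, and each job needs $C_i$ units of execution within $D_i$ units of its release. Jobs are sequential and may be preempted and migrated. The set is \emph{schedulable} under a given scheduler if no release pattern leads to a missed deadline.

We write
\begin{gather*}
T=1+\max_iT_i,\qquad D=\max_iD_i,\\
K=\sum_i\lceil D/T_i\rceil,\qquad P_X=\prod_{\tau_i\in X}(T_i+1)
\end{gather*}
for $X\subseteq\tau$, so that $P=P_\tau$. The notation $\Os(f)$ stands for $2^{O(n)}T^{O(m)}f$. Running times count arithmetic and memory operations of a random access machine.

Throughout, $\omega\in[2,3)$ is a constant such that two $N\times N$ integer matrices can be multiplied with $O(N^\omega)$ operations. One may take $\omega=\log_27$~\cite{Str}. One may also take any $\omega\in(9/4,3)$: this bound is due to OpenAI~\cite{OAI}, and we use the version for integer matrices proved by Pass~\cite{Pass}. No other external result is needed for our tests.

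\section{Formal definition of the automaton}\label{sec:automaton}

We use the automaton of~\cite{BC,LGG} with one change. A task that is bound to miss a deadline enters a permanent state $\bot$, and the other tasks carry on.

\begin{definition}[States]
A \emph{local state} of $\tau_i$ is either $\bot$ or an integer pair $(\nat,\rct)$ with $0\le\nat\le T_i$ and $0\le\rct\le C_i$. If $\rct>0$, we require the \emph{laxity} $\nat-(T_i-D_i)-\rct$ to be nonnegative. The \emph{mode} of the task is $\bot$, \emph{idle} ($\rct=0$), \emph{fresh} ($\rct=C_i$) or \emph{partial} ($0<\rct<C_i$). Fresh and partial tasks are \emph{active}, and a task in $(0,0)$ is \emph{eligible}. A \emph{state} of $X\subseteq\tau$ gives a local state to each task of $X$. It is a \emph{failure state} if it contains $\bot$.
\end{definition}

Here $\nat$ is the time until the next release is allowed and $\rct$ is the remaining work. We apply the words active and partial to the current job of a task as well.

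\begin{definition}[Priority-point scheduler]
Such a scheduler is given by numbers $\pi_1,\dots,\pi_n\in[0,nT]$ that are multiples of $1/(n+1)$ and have distinct fractional parts. The \emph{key} of an active task $\tau_i$ is $\nat-T_i+\pi_i$. The scheduler runs the $m$ active tasks with the smallest keys, or all of them if there are fewer.
\end{definition}

Priority points are a standard notion~\cite{LA}; the fractional parts only break ties. EDF, with ties broken by index as in~\cite{LGG}, has $\pi_i=D_i+i/(n+1)$. FIFO has $\pi_i=i/(n+1)$. Fixed priorities, with $\tau_1$ highest, have $\pi_i=(i-1)T+i/(n+1)$. From now on we renumber the tasks so that $\pi_1<\dots<\pi_n$.

\begin{definition}[Automaton]\label{def:aut}
For $X\subseteq\tau$, the automaton $A_X$ has the states of $X$ as its states. Initially all tasks are in $(0,0)$. A \emph{step} has three phases.
\begin{enumerate}
\item Any set of eligible tasks release a job, each such $\tau_i$ moving to $(T_i,C_i)$.
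\item The scheduler selects tasks of $X$ for the $m$ processors. Their $\rct$ decreases by one, and so does every positive $\nat$.
\item Every active task whose laxity is now negative \emph{fails}: it moves to $\bot$ and stays there.
\end{enumerate}
\end{definition}

Until the first failure, $A_\tau$ behaves like the automaton of~\cite{LGG}, where we read the laxity condition as applying to active tasks only. Hence $\tau$ is schedulable iff no failure state is reachable in $A_\tau$.

On a path $S_0,S_1,\dots$, which may start in any state, step $x$ leads from $S_x$ to $S_{x+1}$. A job is \emph{active in step $x$} if it is active after the first phase. Its release time $r$ is the step that releases it, or $\nat-T_i$, read in $S_0$, if it is already active there. An active task has $\nat\ge\rct\ge1$, so $\nat=r+T_i-x$ for as long as the job is active. This has two consequences.
\begin{itemize}
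\item[(F1)] In step $x$ the key of the job is $p-x$, where $p=r+\pi_i$ is its \emph{priority point}. Distinct jobs have distinct priority points, and all keys lie in $(-T,nT]$.
\item[(F2)] For $x\ge r+D_i$, the job is active neither in $S_x$ nor in step $x$.
\end{itemize}

A set $X$ has at most $P_X^2$ states. We call a state \emph{thin} if it has at most $2m$ partial tasks. A thin state is determined by its modes, its $\nat$ values and at most $2m$ values of $\rct$. Hence $X$ has at most $4^nT^{2m}P_X$ thin states.

\section{Solving the reachability problem}\label{sec:reach}

We shall replace $A_\tau$ by graphs that have far fewer vertices but too many edges to list. This section gives two ways to search such graphs. The first applies when the same matrix of edges is repeated many times.

\begin{definition}[Block]
An \emph{$(\alpha,\beta)$-block} of a directed graph is given by a $\beta\times\beta$ Boolean matrix $M$ and two injective partial maps $\mathsf{in},\mathsf{out}$ from $\{1,\dots,\alpha\}\times\{1,\dots,\beta\}$ to the vertices. It consists of the edges $\mathsf{in}(a,b)\to\mathsf{out}(a,b')$ with $M[b,b']=1$.
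\end{definition}

\begin{lemma}\label{lem:bfs}
Let a graph be given by $B$ $(\alpha,\beta)$-blocks and a list of length $N$ of its vertices and its other edges. The vertices within distance $R\ge1$ of a given vertex can be found:
\begin{enumerate}
\item in time $O(N+BR\beta^\omega)$, if $\alpha\le\beta$;
\item for any integer $\Delta\ge1$ and $g=\lceil\beta/\Delta\rceil$, in time $O(N+BQ)$, where
\[
Q=\alpha\beta(\Delta+g)+\Bigl(R+\frac{\alpha\beta}{\Delta^2}\Bigr)g^2\Delta^\omega .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We run $R$ rounds of breadth-first search. The listed edges cost $O(N)$ in total. Fix a block. In each round, the frontier vertices $\mathsf{in}(a,b)$ supply a batch of pairs $(a,b)$, and no pair is ever supplied twice. For the first bound, write the batch as an $\alpha\times\beta$ matrix and multiply it by $M$.

For the second bound, we keep for each row $a$ the set $U_a$ of those $b'$ for which the block has not yet reported $(a,b')$. For each pair $(a,b)$ of a batch we must report, and remove from $U_a$, all $b'\in U_a$ with $M[b,b']=1$.

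Split the columns into $g$ groups of size at most $\Delta$. Let $Z_a$ list the elements removed from $U_a$ since row $a$ was last refreshed. For all $a$, $b$ and each group, we store the number of $b'\in U_a\cup Z_a$ in that group with $M[b,b']=1$. Initialising these counters costs $O(\beta^2+\alpha\beta g)=O(Q)$. Row $a$ is \emph{stale} if $|Z_a|\ge\Delta$.

We take the pairs $(a,b)$ of a batch in turn. If $a$ is stale, we postpone the pair. Otherwise we copy its $g$ counters and subtract the contributions of $Z_a$, in time $O(g+\Delta)$. We then scan each group whose corrected counter is positive, and report and remove the required elements. A scan costs $O(\Delta)$ and removes at least one element. There are at most $\alpha\beta$ pairs and $\alpha\beta$ removals overall, so this work totals $O(\alpha\beta(\Delta+g))$.

Suppose $h$ rows are stale at the end of the batch. The postponed pairs form an $h\times\beta$ matrix, and its product with $M$ answers all of them. We then refresh these $h$ rows. That is, we empty their lists $Z_a$ and recompute their counters, using for each group one product of an $h\times\Delta$ matrix by a $\Delta\times\beta$ matrix. Both operations split into $\lceil h/\Delta\rceil g^2$ products of $\Delta\times\Delta$ matrices.

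A row needs $\Delta$ new removals to become stale again, so the values of $h$ sum to at most $\alpha\beta/\Delta$. The values of $\lceil h/\Delta\rceil$ therefore sum to at most $R+\alpha\beta/\Delta^2$.
\end{proof}

The second technique applies when the edges are described by linear equations. Intuitively, we overwrite the source by the target one bit position at a time, and so never store both.

\begin{lemma}\label{lem:bits}
Let $W=\prod_i\{0,\dots,2^{\ell_i}-1\}$, with $1\le\ell_i\le\ell$ for all $i$. Let $Ez=c$ be an integer system in the unknowns $z=(u,v,z')$, where $u,v\in W$. Suppose that $\sigma\ge2$ bounds the number of equations, the number of unknowns and the absolute values in $E$, and that the absolute values in $c$ are below $2^\ell$.

In time $\sigma^{O(\sigma)}\ell|W|$ one can build a graph in which a vertex $\mathsf{in}(u)$ reaches a vertex $\mathsf{out}(v)$ iff there is a solution $(u,v,z')$ with entries in $\{0,\dots,2^\ell-1\}$.
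\end{lemma}

\begin{proof}
Change signs so that $c\ge0$, and let $c^{(k)}$ be the vector of $k$th bits of $c$. The vertices are the triples $(k,\gamma,w)$, where $0\le k\le\ell$, $w\in W$, and $\gamma$ holds one integer carry of absolute value at most $\sigma^2+1$ per equation.

Let $k<\ell$, and let $\zeta$ assign a bit to each unknown, its $u$-part being the $k$th bits of $w$. Put $\gamma'=(\gamma+E\zeta-c^{(k)})/2$, which obeys the same bound as $\gamma$. Obtain $w'$ from $w$ by replacing the $k$th bits with the $v$-part of $\zeta$. If $\gamma'$ is integral and $w'\in W$, add an edge from $(k,\gamma,w)$ to $(k+1,\gamma',w')$. Let $\mathsf{in}(u)=(0,0,u)$ and $\mathsf{out}(v)=(\ell,0,v)$.

A path between these two vertices spells the bits of a vector $z=(u,v,z')$. Summing its carry equations with weights $2^k$ gives $Ez=c$. Conversely, a solution $z$ gives such a path, with the integral carries $2^{-k}\bigl(E(z\bmod2^k)-(c\bmod2^k)\bigr)$.
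\end{proof}

\section{Preemption summaries}\label{sec:summ}

We now show how to jump over the states that have many partial tasks. The starting point is the following property of preemption.

\begin{lemma}\label{lem:wait}
Let $X\subseteq Y\subseteq\tau$, and let $S_s,\dots,S_t$ be part of a path of $A_Y$, with $t\ge s+2$. Suppose that each of $S_{s+1},\dots,S_{t-1}$ has more than $m$ partial tasks in $X$. Then some job $J$ of a task in $X$ is partial in $S_s$ and has the following property. In each of the steps $s,\dots,t-1$, at least $m$ active jobs have a smaller priority point than $J$. In particular, $J$ does not run in these steps and its task releases no job in them.
\end{lemma}

\begin{proof}
Among the partial jobs of $X$ in $S_{s+1}$, let $J$ have the largest priority point $p$. There are at least $m$ others, and they are all active in step $s$. So the property holds in step $s$. As $J$ does not run in that step, it was already partial in $S_s$.

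Let $s<x<t$, and suppose that every partial job of $X$ in $S_x$ has priority point at most $p$. This is true for $x=s+1$. At least $m$ of these jobs have a point below $p$. Hence the property holds in step $x$, and only jobs with a point below $p$ run in it. A job becomes partial only by running, so the supposition carries over to $S_{x+1}$.

Finally, since $J$ does not run, its task stays active or fails, and is never eligible.
\end{proof}

\begin{definition}[Witness, cut]
A \emph{witness} is a shortest path of $A_\tau$ from the initial state to a failure state, followed by $D$ steps without releases. A position $x$ on it is an \emph{$X$-cut} if $S_x$ has at most $m$ partial tasks in $X$.
\end{definition}

A witness exists iff $\tau$ is unschedulable. By (F2) it ends in a failure state with no active task. Its first and last positions are thus $X$-cuts for every $X$.

\begin{lemma}\label{lem:cuts}
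Every witness has these properties.
\begin{enumerate}
\item Consecutive $X$-cuts are at most $2D$ apart.
\item Its length is at most $2D\cdot4^nT^{2m}P+D$.
\item For fixed priorities, its length is at most $(n+1)D$.
\end{enumerate}
\end{lemma}

A bound like the third is known from Sun and Lipari~\cite{SL}. We include a proof for our model.

\begin{proof}
1. Suppose that $s<t$ are consecutive cuts with $t>s+2D$. The job given by Lemma~\ref{lem:wait} is released before $s$ and does not run between $s$ and $t$. By (F2) it has failed by position $s+D$. The witness then ends by position $s+2D$, a contradiction.

2. The states up to the first failure are distinct, and those at $\tau$-cuts are thin. Apply the first part with $X=\tau$.

3. Suppose that the first failure state is $S_t$ with $t>nD$. Put $t_k=t-(n-k+1)D$. For each $k$, delete the jobs of $\tau_k$ released before $t_k$. We claim that, up to step $t-1$, the remaining jobs of $\tau_k$ run exactly as before, and that from step $t_{k+1}$ on $\tau_k$ is active exactly as before.

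We argue by induction on $k$. Whether a job of $\tau_k$ runs depends only on which of $\tau_1,\dots,\tau_{k-1}$ are active, and this is unchanged from step $t_k$ on. The deleted jobs of $\tau_k$ were no longer active in step $t_{k+1}$, by (F2). This proves the claim.

The failing job was released at time $t-D=t_n$ or later, so it remains and still fails. Nothing is now released before $t_1>0$, which gives a shorter path to failure.
\end{proof}

While a job waits, the tasks split into those that keep the processors busy and those that merely age.

\begin{definition}[Busy and frozen paths]
Number the steps of a path from $0$. A path of $A_X$ is \emph{$\theta$-busy} if, in each step $x$, at least $m$ active tasks have a key below $\theta-x$. A \emph{$\theta$-frozen} path of $Y$ is a sequence of states of $Y$ that follows Definition~\ref{def:aut} with no task ever selected, and in which every task active in step $x$ has key at least $\theta-x$.
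\end{definition}

A path is $\theta$-busy iff its first $e$ steps are $\theta$-busy and the remainder is $(\theta-e)$-busy. The same holds for frozen paths.

\begin{lemma}\label{lem:product}
Let $X$ and $Y$ be disjoint. A $\theta$-busy path of $A_X$ and a $\theta$-frozen path of $Y$ of the same length together form a $\theta$-busy path of $A_{X\cup Y}$. Conversely, a $\theta$-busy path of $A_{X\cup Y}$ splits in this way if every job of $Y$ active in one of its steps has priority point at least $\theta$.
\end{lemma}

\begin{proof}
In both directions, step $x$ has at least $m$ active tasks of $X$ with a key below $\theta-x$, and none of $Y$. The scheduler thus selects the same tasks from $X\cup Y$ as from $X$. Everything else in a step acts on each task separately.
\end{proof}

A \emph{label} is a pair $(\theta,d)$, where $d\in\{0,\dots,2D\}$ and $\theta$ is a multiple of $1/(n+1)$ with $d-3T\le\theta\le nT$. There are $O(n^2T^2)$ labels. If $(\theta,d)$ is a label, so are $(\theta,e)$ and $(\theta-e,d-e)$ for $0\le e\le d$. By (F1), so is $(\kappa,d)$ for every key $\kappa$.

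\begin{definition}[Summary]
For a label $(\theta,d)$ with $d\ge1$, the \emph{summary} $M_X^{\theta,d}$ is a Boolean matrix indexed by the thin states of $X$. Its entry $[u,v]$ is $1$ iff $A_X$ has a $\theta$-busy path of length $d$ from $u$ to $v$.
\end{definition}

The inner states of such a path need not be thin. The next lemma avoids enumerating them.

\begin{lemma}\label{lem:tables}
For $I\subseteq\tau$, all summaries of all subsets of $I$ can be computed in time $\Os(P_I^\omega)$.
\end{lemma}

\begin{proof}
We proceed by increasing $|X|$, and then by increasing $d$. The summaries of the empty set are zero. For $d=1$ we try the at most $2^n$ steps from each thin state. For $d\ge2$ we claim that $M_X^{\theta,d}[u,v]=1$ iff one of the following holds.
\begin{enumerate}
\item[(a)] For some $0<e<d$, the product $M_X^{\theta,e}M_X^{\theta-e,d-e}$ has a nonzero entry $[u,v]$.
\item[(b)] There are $\tau_i\in X$ and a label $(\theta',d)$ with $\theta'\le\theta$ such that $M_{X\setminus\{\tau_i\}}^{\theta',d}$ links the restrictions of $u$ and $v$, and a $\theta'$-frozen path of $\{\tau_i\}$ of length $d$ links their $\tau_i$-components.
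\end{enumerate}
Condition (a) is sufficient by concatenation. Condition (b) is sufficient by Lemma~\ref{lem:product}, since a $\theta'$-busy path is also $\theta$-busy.

Conversely, take a $\theta$-busy path of length $d$ from $u$ to $v$. If an inner state is thin, (a) holds. Otherwise Lemma~\ref{lem:wait} gives a job $J$ of some task $\tau_i$. Its priority point $p$ is its key in $u$, and the path is $p$-busy. So the path is $\theta'$-busy for $\theta'=\min(\theta,p)$. As $J$ is the only job of $\tau_i$ on the path, Lemma~\ref{lem:product} yields (b).

There are $\Os(1)$ summaries, each of order $\Os(P_I)$. For each of them, (a) takes fewer than $2D$ matrix products and (b) takes $\Os(1)$ time per entry.
\end{proof}

Summaries of the whole of $\tau$ would have about $P^2$ entries. We therefore summarise only a prefix $H=\{\tau_1,\dots,\tau_j\}$, together with a few further tasks.

\begin{definition}[Summary graph]
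The \emph{main vertices} of the graph $\Gamma_H$ are the states of $\tau$ with at most $m$ partial tasks in $H$. Its \emph{auxiliary vertices} are the tuples $[G,\theta,d,a,b]$, where $G\subseteq\tau\setminus H$ has fewer than $m$ tasks, $(\theta,d)$ is a label, $a$ is a state of $\tau\setminus(H\cup G)$, and $b$ is a thin state of $H\cup G$. It has four kinds of edges:
\begin{enumerate}
\item the steps of $A_\tau$ between main vertices;
\item from a main vertex $(a,b)$ to $[G,\theta,d,a,b']$, if $d\ge1$ and $M_{H\cup G}^{\theta,d}[b,b']=1$;
\item from $[G,\theta,d,a,b]$ to $[G,\theta-1,d-1,a',b]$, if $d\ge1$ and $a,a'$ is a $\theta$-frozen path of length one;
\item from $[G,\theta,0,a,b]$ to $(a,b)$, if the latter is a main vertex.
\end{enumerate}
\end{definition}

Intuitively, the tasks of $H\cup G$ jump $d$ steps ahead, and the others then catch up one step at a time.

\begin{lemma}\label{lem:graph}
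Every main vertex reachable from the initial state in $\Gamma_H$ is reachable in $A_\tau$. If there is a witness of length $L$, then $\Gamma_H$ has a path of length at most $2L$ from the initial state to a failure state.
\end{lemma}

\begin{proof}
A passage through auxiliary vertices provides a $\theta$-busy path of $H\cup G$ and a $\theta$-frozen path of the other tasks, of equal length. By Lemma~\ref{lem:product} they form a path of $A_\tau$. This proves the first claim.

For the second, let $s<t$ be consecutive $H$-cuts of the witness, and let $d=t-s\le2D$. It suffices to link $S_s$ to $S_t$ by at most $2d$ edges. If $d=1$, an edge of the first kind does so.

If $d\ge2$, apply Lemma~\ref{lem:wait} with $X=H$. It gives a job $J$ of a task $\tau_i\in H$, with release time $r$ and priority point $p=r+\pi_i$. Since $J$ is partial in $S_s$, it ran in some step $x_0$ with $r\le x_0<s$. Let $G$ consist of the tasks outside $H$ that have an active job with a point below $p$ in step $x_0$. Because $J$ ran in that step, $|G|<m$.

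Consider a job of a task $\tau_k\notin H\cup G$ that is active in one of the steps $s,\dots,t-1$. If it was released at time $x_0$ or earlier, it was active in step $x_0$, and its point is at least $p$ by the choice of $G$. If it was released later, its point exceeds $r+\pi_k$. This is greater than $p$, because $k>j\ge i$.

Let $\theta=p-s$, which is the key of $J$ in $S_s$. By Lemma~\ref{lem:product}, the segment from $S_s$ to $S_t$ splits into a $\theta$-busy path of $H\cup G$ and a $\theta$-frozen path of the other tasks. Both ends have at most $m+|G|$ partial tasks in $H\cup G$, so their restrictions to $H\cup G$ are thin. We obtain a path of $d+2\le2d$ edges in $\Gamma_H$.
\end{proof}

\begin{theorem}\label{thm:main}
In discrete time, the schedulability of a constrained-deadline sporadic task set on $m$ identical processors can be decided deterministically:
\begin{enumerate}
\item in time $\Os(P^{2\omega/3})$ for every fixed-priority scheduler;
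\item in time $\Os(P^{(15-\omega)/(9-\omega)})$ for every priority-point scheduler, including EDF.
\end{enumerate}
In particular, for every $\varepsilon>0$, times $\Os(P^{3/2+\varepsilon})$ and $\Os(P^{17/9+\varepsilon})$ respectively suffice.
\end{theorem}

\begin{proof}
Let $R$ be twice the bound of Lemma~\ref{lem:cuts} on the length of a witness. By Lemma~\ref{lem:graph}, $\tau$ is unschedulable iff $\Gamma_H$ has a failure state within distance $R$ of the initial state. Put
\[
\alpha=(P/P_H)^2,\qquad\beta=4^nT^{3m}P_H .
\]
For each $G$, there are at most $\alpha$ states $a$ and at most $\beta$ thin states $b$. Hence the edges of the second kind form $\Os(1)$ $(\alpha,\beta)$-blocks, one for each $(G,\theta,d)$. Their matrices take time $\Os(P_H^\omega)$ by Lemma~\ref{lem:tables}. The vertices and the other edges can be listed in time $\Os(\alpha\beta)$.

It remains to choose $H$. Adding a task multiplies $P_H$ by at most $T$. So for each $y\in(0,1)$ some prefix satisfies $P^y\le P_H\le TP^y$.

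1. Take $y=2/3$. Then $\alpha\le\beta=\Os(P^{2/3})$ and $R=O(nT)$. The first bound of Lemma~\ref{lem:bfs} gives the result.

2. Let $\delta=2/(9-\omega)$, so that $2/7\le\delta<1/3$. Take $y=1-2\delta$ and $\Delta=\lceil P^\delta\rceil$. Then
\[
\alpha\beta=\Os(P^{1+2\delta}),\qquad g=\Os(P^{1-3\delta}),
\]
and both $R$ and $\alpha\beta/\Delta^2$ are $\Os(P)$. Since $1-3\delta\le\delta$, the second bound of Lemma~\ref{lem:bfs} is
\[
\Os\bigl(P^{1+3\delta}+P^{3-6\delta+\omega\delta}\bigr).
\]
Both exponents equal $(15-\omega)/(9-\omega)$. The summaries cost less, because $\omega(1-2\delta)\le9/7$.

The last statement follows by taking $\omega$ close to $9/4$.
\end{proof}

Both exponents are below $2$ for every $\omega<3$. Strassen's algorithm alone brings them below $1.88$ and $1.97$.

\section{Task sets with comparable periods}\label{sec:ratio}

When few jobs fit within the largest deadline, we can skip all states with more than $m$ partial tasks, and we need no matrix products.

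\begin{definition}[Flat state, hop]
A state of $\tau$ is \emph{flat} if it has at most $m$ partial tasks. A \emph{hop} is a path of $A_\tau$ of length between $1$ and $2D$ that links two flat states. The \emph{code} of a flat state is the pair $(\mu,u)$, where $\mu$ lists the modes and $u\in\mathbb N^{n+m}$. The vector $u$ lists the $\nat$ values, with $0$ for $\bot$, and then the $\rct$ values of the partial tasks in index order, padded with zeros.
\end{definition}

Once the order of events is fixed, a hop is described by linear constraints. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:patterns}
In time $K^{O(K)}$ one can list triples $(\mu,\mu',\Sigma)$, where $\Sigma$ is a system of linear equations over the integers, with the following property. A hop leads from the flat state with code $(\mu,u)$ to the flat state with code $(\mu',v)$ iff, for some listed $(\mu,\mu',\Sigma)$, the system $\Sigma$ has a solution $(u,v,z')$ in natural numbers.

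Each $\Sigma$ has $O(K)$ equations and unknowns, and coefficients of absolute value $O(1)$. Its constants and the entries of such solutions have absolute value $O(KT)$.
\end{lemma}

\begin{theorem}\label{thm:ratio}
In discrete time, the schedulability of a constrained-deadline sporadic task set on $m$ identical processors under a priority-point scheduler can be decided deterministically in time $K^{O(K)}T^mP\log T$. If $n$ is fixed and $D/\min_iT_i$ is bounded, this is $O(PT^m\log T)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cuts} with $X=\tau$, every witness is a sequence of hops. So $\tau$ is unschedulable iff a sequence of hops leads from the initial state to a flat failure state.

Give coordinate $i\le n$ of a code $\lceil\log_2(T_i+1)\rceil$ bits, and each other coordinate $\lceil\log_2T\rceil$ bits. The resulting set $W$ of vectors has at most $2^{n+m}T^mP$ elements.

For each triple $(\mu,\mu',\Sigma)$, build the graph of Lemma~\ref{lem:bits} with $\sigma=O(K)$ and $\ell=O(\log(KT))$. Add one vertex per flat state to the disjoint union of these graphs. For each triple, add an edge from every flat state $(\mu,u)$ to $\mathsf{in}(u)$, and an edge to every flat state $(\mu',v)$ from $\mathsf{out}(v)$.

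One flat state now reaches another iff a sequence of hops links them. Since $m<n\le K$, building and searching this graph takes the stated time.
\end{proof}

\section{Comparison with the antichain algorithm}\label{sec:lower}

We recall what we need from~\cite{LGG}. The \emph{active part} of a state consists of its active tasks and their local states. A scheduler is \emph{memoryless} if its choice depends only on the active part. Two states related by the idle tasks simulation have the same active part. The antichain algorithm starts from the initial state, and repeatedly adds all successors and discards the states simulated by others. On a schedulable task set it stops when its set no longer changes. By induction on paths, every reachable state is then simulated by a stored one.

\begin{theorem}\label{thm:lower}
Fix $n>m\ge1$. For every integer $q\ge1$ there is a set of $n$ constrained-deadline tasks, with all periods $\Theta(q)$ and $K\le10mn$, that is schedulable under EDF and DM and has the following properties.
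\begin{enumerate}
\item Under either policy, the antichain algorithm with the idle tasks simulation stores at least $q^{2(n-m)}=\Omega(P^{2-2m/n})$ states.
\item Consider a deterministic test that is correct for all memoryless schedulers and can only evaluate the scheduler on states of its choice. On this set, with either policy, it makes at least $q^{2(n-m)}$ evaluations.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu=n-m$. We take $m-1$ fillers, one pulse, and long tasks numbered $k=1,\dots,\nu$:
\[
\begin{array}{l|ccc}
&T_i&D_i&C_i\\\hline
\text{filler}&2q&2q&2q\\
\text{pulse}&3q&2q&2q\\
\text{long task }k&18q\nu&18q\nu-5qk&3q
\end{array}
\]
Then $K\le9m\nu+\nu\le10mn$. We call the fillers and the pulse \emph{short}.

\emph{Schedulability.} A long job of age at most $9q\nu$ is at least $4q$ away from its deadline. It therefore has positive laxity, and lower priority than any active short job. As long as no older long job is active, the $m$ short tasks never wait and nothing fails.

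Suppose that a long job released at time $r$ is the first to be still active at age $9q\nu$. The pulse is active in at most $2q$ of any $3q$ consecutive steps. So some long job runs in at least $3q\nu$ of the steps $r,\dots,r+9q\nu-1$. The long jobs active in these steps were released strictly between $r-9q\nu$ and $r+9q\nu$, so there is at most one per task. Their total work is at most $3q\nu$, and all of it has been done. This is a contradiction.

\emph{Reachable states.} Choose $\xi_k,\eta_k\in\{0,\dots,q-1\}$ for $1\le k\le\nu$, and put $\xi_{\nu+1}=0$. Before time $4q\nu$, release
\begin{itemize}
\item the fillers at all multiples of $2q$;
\item the pulse at the times $4q(k-1)+\xi_k$, which are more than $3q$ apart;
\item long task $k$ once, at time $4q(k-1)+q+\eta_k$.
\end{itemize}
The fillers occupy $m-1$ processors. Long job $k$ arrives while the $k$th pulse job runs. Under both policies it outranks the earlier long jobs, since its relative and absolute deadlines are smaller. Before time $4q\nu$ it thus runs exactly from $4q(k-1)+\xi_k+2q$ to $4qk+\xi_{k+1}$.

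At time $4q\nu$, its remaining work is $q+\xi_k-\xi_{k+1}>0$. These values determine all the $\xi_k$, and the $\nat$ values determine all the $\eta_k$. We have found $q^{2\nu}$ reachable states with distinct active parts, which proves the first claim.

\emph{Evaluations.} In each of these states all short tasks are eligible. Releasing them gives $q^{2\nu}$ distinct states in which every task is active. Suppose that the test does not evaluate the scheduler on one of them. Change the scheduler so that it runs nothing in that state. It stays memoryless, because no other state has the same active part. The state can still occur, and the pulse job, whose laxity is zero, then fails. The test sees the same answers as before, so it is wrong on one of the two schedulers.
\end{proof}

On these task sets $T=\Theta(P^{1/n})$. For fixed $m$, Theorems~\ref{thm:main} and~\ref{thm:ratio} therefore give exponents of $P$ within $\varepsilon+O(m/n)$ of $3/2$, $17/9$ and $1$, against at least $2-2m/n$ for the antichain algorithm. Each is a polynomial improvement once $n$ is a large enough constant.

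\section{Conclusions and future work}\label{sec:concl}

For constrained deadlines in discrete time, exact tests for global EDF and fixed priorities need not enumerate the combinations of remaining work that preemption creates. Up to a factor $2^{O(n)}T^{O(m)}$, the worst-case exponent of $P$ drops from $2$ to $17/9+\varepsilon$ for EDF and to $3/2+\varepsilon$ for fixed priorities. It drops to $1$ for a fixed number of tasks with comparable periods.

Several questions remain. The gap between the two policies comes only from the bound on the length of a witness, and it may be possible to close it. We do not know whether exponent $1$ is attainable for arbitrary periods, and we have not treated arbitrary deadlines. Theorem~\ref{thm:lower} does not cover the pruning rules of~\cite{SL,BBT,BBL}. Combining those rules with summaries seems the most promising route to a practical implementation.

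\appendix
\section{Proof of Lemma~\ref{lem:patterns}}\label{app}

A hop involves at most $n+\sum_i\lceil2D/T_i\rceil\le3K$ jobs. A job is \emph{inherited} if it is active in the first state. Its \emph{outcome} is completed, failed, or \emph{pending} if it is active in the last state. A job that completes or fails in step $x-1$ \emph{ends} at time $x$. Let $0=t_0<\dots<t_e$ consist of the first and last instants of the hop and the times within it at which a job is released or ends. Then $e\le6K+1$.

\paragraph{Patterns.}
The \emph{pattern} of the hop records:
\begin{itemize}
\item the number $e$ and the initial and final modes $\mu,\mu'$;
\item for each job $J$, its task, whether it is inherited, its outcome, and the indices $a_J<b_J$ such that $J$ is active exactly in the steps $t_{a_J},\dots,t_{b_J}-1$;
\item the order of the jobs by priority point;
\item for each task whose final mode is not $\bot$, whether its final $\nat$ is zero.
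\end{itemize}
There are $K^{O(K)}$ such records. Each determines which jobs \emph{run} in the interval $[t_k,t_{k+1})$. They are the first $m$ in the order among the jobs with $a_J\le k<b_J$, or all of these if there are fewer.

We keep the records that pass the following checks, as the pattern of every hop does.
\begin{itemize}
\item The jobs of one task have disjoint intervals $[a_J,b_J)$. A failed job is the last of its task, and a task with initial mode $\bot$ has no job.
\item Inherited jobs have $a_J=0$ and pending jobs have $b_J=e$.
\item A task has an inherited job iff it is active in $\mu$, and a pending job iff it is active in $\mu'$. Its final mode is $\bot$ iff its initial mode is $\bot$ or it has a failed job.
\item A completed job runs in its last interval, and a failed job does not.
\end{itemize}

\paragraph{Constraints.}
Fix such a record. The unknowns are $u$, $v$ and $t_1,\dots,t_e$. Let $J$ be a job of $\tau_i$. If it is inherited, let $r_J=u_i-T_i$, and let $c_J$ be its initial $\rct$, which is $C_i$ or a coordinate of $u$. Otherwise let $r_J=t_{a_J}$ and $c_J=C_i$. Its remaining work and its laxity at time $t_{b_J}$ are the affine expressions
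\begin{align*}
w_J&=c_J-\sum_{k:\ J\text{ runs in }[t_k,t_{k+1})}(t_{k+1}-t_k),\\
\lambda_J&=r_J+D_i-t_{b_J}-w_J .
\end{align*}
We impose the following constraints.
\begin{enumerate}
\item $t_{k+1}\ge t_k+1$ for all $k<e$, and $t_e\le2D$.
\item $r_{J'}\ge r_J+T_i$ for successive jobs $J,J'$ of $\tau_i$. If the first job $J$ of $\tau_i$ is not inherited, $r_J\ge u_i$.
\item If $J$ of $\tau_i$ immediately precedes $J'$ of $\tau_k$ in the priority order, $r_J-r_{J'}\le\lceil\pi_k-\pi_i\rceil-1$. For integer release times this says that $r_J+\pi_i<r_{J'}+\pi_k$.
\item A completed job has $w_J=0$ and $\lambda_J\ge0$. A failed job has $w_J\ge1$ and $\lambda_J=-1$. A pending job has $w_J\ge1$ and $\lambda_J\ge0$.
\item A pending job of $\tau_i$ has $w_J=C_i$ if its final mode is fresh. If that mode is partial, then $w_J\le C_i-1$ and $w_J$ equals the corresponding coordinate of $v$.
\item Suppose that the final mode of $\tau_i$ is not $\bot$. Let $y_i=r_J+T_i-t_e$, where $J$ is its last job, or $y_i=u_i-t_e$ if it has none. Then either $y_i\le0$ and $v_i=0$, or $y_i\ge1$ and $v_i=y_i$, as the record prescribes.
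\item All other coordinates of $v$ are zero.
\end{enumerate}

\paragraph{Correctness.}
In each step, an active job either runs or waits. If it runs, its remaining work drops by one and its laxity is unchanged. If it waits, the reverse happens. A job therefore fails exactly when its laxity reaches $-1$, and every hop satisfies the constraints of its own pattern.

Conversely, take a solution in which $(\mu,u)$ and $(\mu',v)$ are codes of flat states. Start $A_\tau$ in the first of these, and release each non-inherited job $J$ at time $r_J$. We check by induction on the steps that the automaton follows the record.

Each release is allowed: the previous job of the task, if any, has completed, and constraint~2 makes $\nat$ zero. By constraint~3, the scheduler selects the jobs that the record says run.

It remains to see that jobs end when the record says they do. Remaining work and laxity never increase, so constraint~4 controls them throughout. A completed job keeps a nonnegative laxity, and it runs in its last step, so its work first reaches $0$ at $t_{b_J}$. A failed job keeps positive work, and it waits in its last step, so its laxity first reaches $-1$ at $t_{b_J}$. A pending job neither completes nor fails.

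By constraints 5--7, the state at time $t_e$ has code $(\mu',v)$. By constraint~1, the path is a hop.

\paragraph{Size.}
There are $O(K)$ constraints and unknowns. The coefficients are $O(1)$ and the constants are $O(nT)$. We turn each inequality into an equation by adding a nonnegative slack variable. The entries of $u$ and $v$ and the times $t_k$ are below $2T$, so the slacks are $O(KT)$. The resulting system is $\Sigma$. \qed

\begin{thebibliography}{99}\small

\bibitem{ABT} M.~F. Atig, A.~Bouajjani and T.~Touili. Analyzing asynchronous programs with preemption. In \emph{FSTTCS}, 2008.

\bibitem{BC} T.~P. Baker and M.~Cirinei. Brute-force determination of multiprocessor schedulability for sets of sporadic hard-deadline tasks. In \emph{OPODIS}, LNCS 4878, pages 62--75, 2007.

\bibitem{BM} V.~Bonifaci and A.~Marchetti-Spaccamela. Feasibility analysis of sporadic real-time multiprocessor task systems. \emph{Algorithmica}, 63, 2012. arXiv:1004.2033.

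\bibitem{BoC} A.~Boudet and H.~Comon. Diophantine equations, Presburger arithmetic and finite automata. In \emph{CAAP}, 1996.

\bibitem{BBL} A.~Burmyakov, E.~Bini and C.-G. Lee. Towards a tractable exact test for global multiprocessor fixed priority scheduling. \emph{IEEE Transactions on Computers}, 71, 2022.

\bibitem{BBT} A.~Burmyakov, E.~Bini and E.~Tovar. An exact schedulability test for global FP using state space pruning. In \emph{RTNS}, pages 225--234, 2015.

\bibitem{DI} C.~Demetrescu and G.~F. Italiano. Fully dynamic transitive closure: breaking through the $O(n^2)$ barrier. In \emph{FOCS}, 2000.

\bibitem{GGL} G.~Geeraerts, J.~Goossens and M.~Lindström. Multiprocessor schedulability of arbitrary-deadline sporadic tasks: complexity and antichain algorithm. \emph{Real-Time Systems}, 49, 2013.

\bibitem{KJV} N.~Kidd, S.~Jagannathan and J.~Vitek. One stack to run them all. In \emph{SPIN}, 2010.

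\bibitem{LA} H.~Leontyev and J.~H. Anderson. Generalized tardiness bounds for global multiprocessor scheduling. \emph{Real-Time Systems}, 44, 2010.

\bibitem{LGG} M.~Lindström, G.~Geeraerts and J.~Goossens. A faster exact multiprocessor schedulability test for sporadic tasks. arXiv:1105.5055, 2011.

\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem{Pass} R.~Pass. Matrix multiplication from polynomial packings: a constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.

\bibitem{PPGG} S.~Picard, A.~Paolillo, G.~Geeraerts and J.~Goossens. Exact schedulability test for sporadic mixed-criticality real-time systems using antichains and oracles. arXiv:2410.18308, 2024.

\bibitem{RHS} T.~Reps, S.~Horwitz and M.~Sagiv. Precise interprocedural dataflow analysis via graph reachability. In \emph{POPL}, 1995.

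\bibitem{Str} V.~Strassen. Gaussian elimination is not optimal. \emph{Numerische Mathematik}, 13, 1969.

\bibitem{SL} Y.~Sun and G.~Lipari. A pre-order relation for exact schedulability test of sporadic tasks on multiprocessor global fixed-priority scheduling. \emph{Real-Time Systems}, 52, 2016.

\bibitem{Val} L.~G. Valiant. General context-free recognition in less than cubic time. \emph{Journal of Computer and System Sciences}, 10, 1975.

\end{thebibliography}
\end{document}
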